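# Sampling bandlimited signals on graphs with uncertain weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling sets for bandlimited graph signals are designed from edge weights that are rarely known exactly. We ask what remains valid when each weight may be wrong by a factor $\kappa$. The edges are known and the Laplacian is the combinatorial one. Our main result is a sharp distortion theorem for the heat kernel that holds on every graph and at all times. In particular, each entry $h$ of the kernel stays between $h^{\kappa}$ and $h^{1/\kappa}$. We deduce that, for $\kappa\le2$, one random set of $O(n^\gamma K\log n)$ of the $n$ nodes stably embeds the $k$-bandlimited signals of all the perturbed graphs simultaneously. Here $\gamma\le(\kappa-1)^2$, and $K$ counts the eigenvalues up to $O(n^\gamma\lambda_k\log n)$. These signals can then be approximately reconstructed without the true weights. Conversely, once $\kappa-1$ exceeds a constant times $\sqrt{\log\log n/\log n}$, there are graphs with $\lambda_3/\lambda_2\ge n^{c(\kappa-1)^2}$ on which $n^{0.99}$ nodes do not suffice for $k=2$.

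## 1. Introduction

Graph signal processing describes the smoothness of data through the Laplacian of a weighted graph [2]. A signal is $k$-bandlimited when it is a combination of the first $k$ eigenvectors of this matrix. Sampling theory asks on which nodes such a signal should be measured.

When the graph is given, the question is well understood. Pesenson [3] introduced uniqueness sets, and selection methods were developed in [4, 5]. Puy, Tremblay, Gribonval and Vandergheynst [1] proved that $O(k\log k)$ random nodes suffice on any graph, provided that they are drawn according to the squared local graph coherences.

The weights, however, are part of the model. They are estimated or chosen by hand, and they may drift after the sensors are installed. One therefore wants a set of nodes that works for every plausible choice of weights.

Matrix perturbation theory does not provide such a set. If the weights have relative error $\varepsilon$ and the relative spectral gap is constant, the Davis–Kahan theorem [6] bounds the change of a unit-norm signal by $O(\varepsilon)$. This change might be concentrated on the $m$ sampled nodes, each of which represents $n/m$ nodes. The argument thus requires $\varepsilon\lesssim\sqrt{m/n}$. The stability results for sampling in [7, 8] also measure the perturbation globally. To go further, we need to control signals at individual nodes.

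This leads to a classical question: how does the heat kernel react to a bounded change of the weights? Two-sided kernel estimates are stable on graphs that satisfy a parabolic Harnack inequality [9, 10]. The decay of return probabilities is stable on groups [11]. General graphs are mostly known for counterexamples, as neither the Liouville property [12] nor the mixing time [13] is stable.

### 1.1. Main contributions

First, we prove a distortion theorem for the heat kernel, with no assumption on degrees, growth or curvature (Theorem 2.1). It gives an entrywise comparison of the two kernels, and a Harnack inequality whose exponent is optimal.

Second, we use it to sample graphs with uncertain weights. Any $\kappa$ is allowed when the unknown graph is fixed before the draw (Corollary 3.1). For $\kappa\le2$, a single draw serves all perturbations, even those chosen by an adversary who sees the samples (Theorem 3.3). The number of samples is then governed by the number of eigenvalues in an enlarged band, rather than by $k$.

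Third, we show that the band must in general be enlarged by a factor $n^{\Omega((\kappa-1)^2)}$ when $\kappa-1\gg\sqrt{\log\log n/\log n}$ (Theorem 3.5). This matches our upper bound up to the constant in the exponent.

Finally, we give a decoder and a sampling distribution that need neither the true weights nor any eigenvector.

Several earlier ideas should be credited.

- The sampling procedure, its analysis by matrix Chernoff bounds and the filtering of random signals come from [1].
- The two entropy functionals in Appendix A are familiar from entropic interpolation [14]. Pairing the two directions of time is in the spirit of [15].
- Entropy-type bounds are combined with the Cauchy–Schwarz inequality in work on the localisation of electrical flows [16].
- For diffusions in $\mathbb R^d$, relative entropy estimates close to Corollary 2.2(ii) appear in [17].
- Harnack inequalities with a power go back to Wang [18], who compares two starting points under a curvature assumption.
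- Our bounds have the same form as the distortion theorems for planar quasiconformal maps of Astala [19] and of Prause and Smirnov [20]. Our proof uses no complex analysis.

To our knowledge, Theorem 2.1 and parts (i) and (iii) of Corollary 2.2 are new.

### 1.2. Notations and definitions

We consider a connected undirected graph $\mathcal G$ with $n\ge2$ nodes and edge weights $w_e>0$. Its Laplacian is
$$L=\sum_{e=\{u,v\}}w_e(\delta_u-\delta_v)(\delta_u-\delta_v)^\top,$$
where $\delta_u$ is the indicator vector of node $u$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $K(\Lambda)$ is the number of them in $[0,\Lambda]$. The matrix $U_k$ contains orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, and the $k$-bandlimited signals are the elements of $\operatorname{span}(U_k)$. We assume $k\ge2$. Ties between eigenvalues may be broken arbitrarily.

The heat kernel is $H_t=e^{-tL}$. For $t>0$, it is symmetric and stochastic, with positive entries. The vector $H_t\delta_i$ is the law at time $t$ of the walk that starts at $i$ and crosses each incident edge $e$ at rate $w_e$.

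Powers, products, logarithms and inequalities of vectors are entrywise. The symbol $\preceq$ denotes the semi-definite order.

**Definition 1.1 ($\kappa$-perturbation).** Let $\kappa\ge1$. A graph $\mathcal G'$ is a $\kappa$-perturbation of $\mathcal G$ if it has the same nodes and edges, and $\kappa^{-1}\le w'_e/w_e\le\kappa$ for every edge $e$.

This relation is symmetric. Primes denote objects attached to $\mathcal G'$. We have $\kappa^{-1}L\preceq L'\preceq\kappa L$, and thus $\kappa^{-1}\lambda_j\le\lambda'_j\le\kappa\lambda_j$.

### 1.3. Outline

Section 2 presents the distortion theorem. Section 3 contains the sampling theorems and the lower bound. Section 4 deals with recovery, and Section 5 with the computation of the sampling distribution. Section 6 concludes. The longer proofs are in the appendices.

## 2. Heat diffusion under perturbed weights

In this section, we identify a quantity that a perturbation can change only by a bounded factor. We then derive more concrete inequalities from it.

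### 2.1. The distortion theorem

For probability vectors $q$ and $h$ with $h>0$, the entropy, relative entropy and cross-entropy are
$$S(q)=\sum_jq_j\log\frac1{q_j},\qquad D(q,h)=\sum_jq_j\log\frac{q_j}{h_j},\qquad C(q,h)=\sum_jq_j\log\frac1{h_j}.$$
They are nonnegative and satisfy $C=D+S$. We set
$$\Psi(q,h):=\sqrt{D(q,h)}+\sqrt{C(q,h)}.$$

**Theorem 2.1 (Distortion of the heat kernel).** *Let $\mathcal G'$ be a $\kappa$-perturbation of $\mathcal G$. For every $t>0$, every node $i$ and every probability vector $q$,*
$$\kappa^{-1/2}\,\Psi(q,H_t\delta_i)\le\Psi(q,H'_t\delta_i)\le\kappa^{1/2}\,\Psi(q,H_t\delta_i).$$

*Proof.* See Appendix A. ∎

### 2.2. Consequences

For $a\ge\kappa$, define
$$b(a,\kappa):=\tfrac12\Big(a-1-\sqrt{(a-\kappa)(a-1/\kappa)}\Big)\ge0.$$

**Corollary 2.2.** *Let $\mathcal G'$ be a $\kappa$-perturbation of $\mathcal G$, let $t>0$, and let $i,j$ be nodes.*

*(i) The entries satisfy $\big((H_t)_{ij}\big)^{\kappa}\le(H'_t)_{ij}\le\big((H_t)_{ij}\big)^{1/\kappa}$.*

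*(ii) The relative entropy satisfies $D(H'_t\delta_i,H_t\delta_i)\le\frac{(\kappa-1)^2}{4\kappa}\,S(H'_t\delta_i)$.*

*(iii) For every $a\ge\kappa$ and every vector $F\ge0$,*
$$(H'_tF)^a\le n^{b(a,\kappa)}\,H_t(F^a).\tag{1}$$

*Proof.* See Appendix A. ∎

Let us comment on these three bounds.

- The first involves neither $n$ nor $t$. It shows that the logarithm of every entry is stable, on and off the diagonal.
- By Pinsker's inequality, the second shows that the laws of the two walks are within $(\kappa-1)\sqrt{(\log n)/8}$ in total variation, at all times. Relative errors $o(1/\sqrt{\log n})$ therefore change the distance to equilibrium by $o(1)$.
- The third controls a perturbed diffusion at one node by an average computed on the known graph. We use it with $a=2$ and $\kappa\le2$. The exponent is then
$$\gamma:=b(2,\kappa)=\tfrac12\Big(1-\sqrt{1-2(\kappa-1)^2/\kappa}\Big)\le\frac{(\kappa-1)^2}{\kappa}.\tag{2}$$
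It is quadratic in the error. For $\kappa=1.1$ and $n=10^9$, we have $n^\gamma<1.1$.

### 2.3. The exponents are optimal

The exponent in (i) is attained on the diagonal of the two-node graph as $t\to0$. The exponent in (iii) cannot be improved either.

**Proposition 2.3.** *Let $1<\kappa<a$ and $b_0<b(a,\kappa)$. There are arbitrarily large graphs, and $\kappa$-perturbations of them, for which (1) fails with $b_0$ in place of $b(a,\kappa)$.*

*Proof.* See Appendix A. ∎

As $b(a,\kappa)$ increases strictly with $\kappa$, the factor $\kappa^{1/2}$ in Theorem 2.1 is also optimal.

It is essential to compare the weights edge by edge. The complete graph with weights $1/n$ and a $d$-regular expander with weights $1/d$ have Laplacians that are equivalent up to a constant. At time $1$, however, the entry between two neighbours in the expander is at least $1/(ed)$. In the complete graph it is at most $1/n$.

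## 3. Sampling $k$-bandlimited signals

In this section, we sample signals that are bandlimited on an unknown perturbation $\mathcal G'$, using only $\mathcal G$ to design the samples.

### 3.1. The sampling procedure

We follow [1]. The nodes $\omega_1,\dots,\omega_m$ are drawn independently from a probability vector $p>0$. The matrix $M$ is defined by $(Mx)_l=x_{\omega_l}$, and we write
$$P_\Omega=\operatorname{diag}(p_{\omega_1},\dots,p_{\omega_m}),\qquad A=m^{-1/2}P_\Omega^{-1/2}M.$$
Our goal is the restricted isometry property
$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\quad\text{for all }x\in\operatorname{span}(U'_k).\tag{3}$$

### 3.2. One unknown graph

Suppose first that $\mathcal G'$ is fixed before the draw. For $\delta,\xi\in(0,1)$, Theorem 2.2 of [1] gives (3) with probability at least $1-\xi$ if
$$m\ge\frac3{\delta^2}\,\max_i\frac{\|U_k'^\top\delta_i\|_2^2}{p_i}\,\log\frac{2k}\xi.$$
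Corollary 2.2 lets us bound this maximum without knowing $\mathcal G'$.

**Corollary 3.1.** *Let $\kappa\ge1$, $\delta,\xi\in(0,1)$, $t=1/(\kappa\lambda_k)$ and $p_i\propto((H_t)_{ii})^{1/\kappa}$. For each fixed $\kappa$-perturbation $\mathcal G'$, property (3) holds with probability at least $1-\xi$, provided that*
$$m\ge\frac{3e}{\delta^2}\,n^{1-1/\kappa}(\operatorname{tr}H_t)^{1/\kappa}\log\frac{2k}\xi.$$

*Proof.* Since $t\lambda'_k\le1$, we have $\|U_k'^\top\delta_i\|_2^2\le e(H'_t)_{ii}\le e((H_t)_{ii})^{1/\kappa}$. Hölder's inequality bounds the normalising constant of $p$ by $n^{1-1/\kappa}(\operatorname{tr}H_t)^{1/\kappa}$. ∎

### 3.3. All perturbed spaces are stably embedded

We now want (3) for all $\mathcal G'$ at once. This family has one free parameter per edge, so a union bound is of no help. We use (1) instead.

**Definition 3.2 (Robust coherence).** A *diffusion filter of duration $t$* is a matrix $Q=\mathbb E\,e^{-TL}$, where $T\ge0$ is a random variable with mean $t$. The robust coherence of the pair $(Q,p)$ is
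$$\nu:=\max_{i,j}\sqrt{Q_{ij}/p_i}.$$

For instance, $H_t$ has duration $t$, and $(I+sL)^{-J}$ has duration $Js$. Summing $Q_{ij}\le\nu^2p_i$ over $i$ shows that $\nu\ge1$.

**Theorem 3.3 (Uniform restricted isometry property).** *Let $\kappa\in[1,2]$, let $\gamma$ be given by (2), and let $\delta,\xi\in(0,1)$. Let $Q$ be a diffusion filter of duration $t$. Suppose that*
$$t\le\frac{\delta^2}{200\,n^\gamma\lambda_k}\qquad\text{and}\qquad m\ge\frac{600}{\delta^2}\,n^\gamma\nu^2\log\frac{3n}\xi.\tag{4}$$
*Then, with probability at least $1-\xi$, property (3) holds simultaneously for all $\kappa$-perturbations of $\mathcal G$.*

*Proof.* See Appendix B. ∎

The coherence is smallest for $p_i\propto\max_jQ_{ij}$. For this choice, it is controlled by the spectrum alone.

**Corollary 3.4.** *Let $\kappa\in[1,2]$ and $\delta,\xi\in(0,1)$. Set*
$$t=\frac{\delta^2}{200\,n^\gamma\lambda_k},\qquad K=K\Big(\frac{\log n}t\Big),\qquad p_i\propto\max_j(H_t)_{ij}.$$
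*The conclusion of Theorem 3.3 holds provided that $m\ge1800\,\delta^{-2}n^\gamma K\log(3n/\xi)$.*

*Proof.* See Appendix B. ∎

Two remarks are in order.

- If $\kappa-1\le1/\sqrt{\log n}$, then $n^\gamma\le e$. For fixed $\delta$ and $\xi$, it is enough to take $O(K\log n)$ samples, where $K$ counts the eigenvalues up to $O(\lambda_k\log n)$.
- We have $K=k$ when $\lambda_{k+1}/\lambda_k>200\,\delta^{-2}n^\gamma\log n$. In general, $K$ can be much larger than $k$. We show next that $K$ cannot simply be replaced by $k$.

### 3.4. The band must be enlarged

**Theorem 3.5.** *For every $\zeta\in(0,1)$, there are constants $c_0,C_0>0$ with the following property. Let $\kappa\in(1,2]$, and let $N\ge2$ be an integer with $(\kappa-1)^2N\ge C_0\log N$. There is a connected graph with $N\le\log n\le C_0N$ such that:*

*(i) $\lambda_3\ge n^{c_0(\kappa-1)^2}\lambda_2$;*

*(ii) for every set $\Omega$ of at most $n^{1-\zeta}$ nodes, some $\kappa$-perturbation has a nonzero $2$-bandlimited signal $x$ with*
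$$|x_i|\le n^{-c_0(\kappa-1)^2}\,\frac{\|x\|_2}{\sqrt n}\quad\text{for all }i\in\Omega.$$

*Proof.* See Appendix B. ∎

The constant signal is also $2$-bandlimited, and it satisfies $|x_i|=\|x\|_2/\sqrt n$. Hence the sampling operator has condition number at least $n^{c_0(\kappa-1)^2}$, however the samples are reweighted.

The transition is abrupt. Take $(\kappa-1)^2=C_1(\log N)/N$ with $C_1$ a large constant, so that $\lambda_3/\lambda_2\ge N^2$. On this graph, for large $N$, Corollary 3.4 shows that $O(\log n)$ nodes withstand all relative errors up to $1/\sqrt{\log n}$. If the errors are larger by a factor of order $\sqrt{\log\log n}$, then $n^{1-\zeta}$ nodes are not enough.

## 4. Signal recovery

We observe $y=Mx+z$, where $x\in\operatorname{span}(U'_k)$ and the noise $z$ is arbitrary. If the true graph becomes known after sampling, we can use the standard decoder of [1],
$$x^\star:=\operatorname*{argmin}_{v\in\operatorname{span}(U'_k)}\|P_\Omega^{-1/2}(Mv-y)\|_2.$$
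Otherwise, we diffuse the reweighted samples on the known graph:
$$\tilde x:=m^{-1}\,QM^\top P_\Omega^{-1}y.$$

**Theorem 4.1.** *Under the assumptions of Theorem 3.3, the following holds with probability at least $1-\xi$. For all $\kappa$-perturbations, all $x\in\operatorname{span}(U'_k)$ and all $z$,*
$$\|x^\star-x\|_2\le\frac{\|P_\Omega^{-1/2}z\|_2}{\sqrt{m(1-\delta)}},\qquad\|\tilde x-x\|_2\le\delta\|x\|_2+\frac2{\sqrt m}\|P_\Omega^{-1/2}z\|_2.$$

*Proof.* See Appendix C. ∎

Without noise, the first decoder is exact. The second has relative error at most $\delta$ and costs one application of $Q$.

## 5. Estimation of the sampling distribution

The distribution of Corollary 3.4 involves every entry of the heat kernel. In this section, we replace it by a diffused version of the distribution of [1]. The price is one more factor $\log n$ in the width of the band.

### 5.1. Principle of the estimation

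Fix $\Lambda>0$. Let $\Pi$ be the spectral projector of $L$ on $[0,\Lambda]$, and let $\rho_i=\Pi_{ii}$ be the squared local graph coherences. Set
$$R=\Big(I+\frac{\log n}\Lambda L\Big)^{-1},\qquad J=\lceil\log_2n\rceil.$$

**Lemma 5.1.** *If $\tilde\rho\ge\rho$, then $(R^J)_{ij}\le\tau_i$ for all $i,j$, where*
$$\tau:=2\sum_{l=0}^{J-1}2^{-l}R^{J-1-l}\tilde\rho+\frac1n\mathbf 1.\tag{5}$$
*Moreover, $\|\tau\|_1\le4\|\tilde\rho\|_1+1$.*

*Proof.* See Appendix D. ∎

### 5.2. The complete algorithm

It remains to overestimate $\rho$, which we do by filtering random signals. With $d=\lceil72\log n\rceil$, we use the low-pass filter
$$\phi(\lambda)=2\sum_{5d/12\le j\le d}\binom dju^j(1-u)^{d-j},\qquad u=\frac\Lambda{\Lambda+\lambda}.$$

**Algorithm 1.** The inputs are $L$, $\Lambda$ and $\xi$.

1. Draw $\ell=\lceil32\log(2n/\xi)\rceil$ independent standard Gaussian vectors $r^1,\dots,r^\ell$.
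2. Set $\tilde\rho=\frac2\ell\sum_l(\phi(L)r^l)^2$.
3. Compute $\tau$ by (5) and output $p=\tau/\|\tau\|_1$.

**Theorem 5.2.** *With probability at least $1-\xi$, the robust coherence of $(R^J,p)$ satisfies $\nu^2\le73K(2\Lambda)$. The filter $R^J$ meets the first condition in (4) if $\Lambda\ge200\,\delta^{-2}n^\gamma\lambda_kJ\log n$.*

*Proof.* See Appendix D. ∎

The algorithm solves $O(\log n\,\log(n/\xi))$ linear systems with matrices of the form $I+sL$. Our analysis assumes exact solutions. Such systems can be solved to high precision in nearly linear time [21].

## 6. Conclusion and perspectives

We proved that bounded changes of the weights distort the heat kernel of any graph in a controlled way, and we found the optimal exponents. For $\kappa\le2$, this yields sampling sets that serve all perturbed graphs at once. Up to logarithmic factors, the worst-case enlargement of the band is $n^{\Theta((\kappa-1)^2)}$.

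Some questions remain open. The exponent $\gamma$ is optimal for the heat kernel, but for sampling we only determined its order. We do not know whether the factor $n^\gamma$ in the number of samples, or the logarithmic factors, are necessary. We also did not treat the normalised Laplacian, for which a perturbation changes the stationary distribution as well.

## Appendix A - Proof of the results in Section 2

*Proof of Theorem 2.1.* We write $D$ and $C$ as sums over the edges, and compare them with the derivative of $D$ in the weights.

**Two entropy identities.** Fix any weights. For $0\le s\le t$, put
$$h_s=H_s\delta_i,\qquad f_s=H_{t-s}(q/h_t).$$
Both vectors are positive for $0<s<t$. They satisfy $\partial_sh_s=-Lh_s$ and $\partial_sf_s=Lf_s$, and $f_0(i)=\langle h_t,q/h_t\rangle=1$.

With $\varphi(x)=x\log x$ and $\varphi(0)=0$, define
$$\alpha(s)=\langle h_s,\varphi(f_s)\rangle,\qquad\beta(s)=-\langle f_s,\varphi(h_s)\rangle.$$
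These functions are continuous on $[0,t]$ and smooth in its interior. Their boundary values are
$$\alpha(0)=\beta(0)=0,\qquad\alpha(t)=D(q,h_t),\qquad\beta(t)=C(q,h_t).$$

We now drop the index $s$ and use subscripts for nodes. We have
$$\partial_s\alpha=-\langle Lh,\varphi(f)\rangle+\langle h\varphi'(f),Lf\rangle.$$
The contribution of an edge $e=\{u,v\}$ is $w_e$ times
$$h_u\big[\varphi(f_v)-\varphi(f_u)-\varphi'(f_u)(f_v-f_u)\big]+h_v\big[\varphi(f_u)-\varphi(f_v)-\varphi'(f_v)(f_u-f_v)\big].$$
Since $\varphi''(x)=1/x$, Taylor's formula shows that this equals
$$X_e:=(f_u-f_v)^2\int_0^1\frac{(1-r)h_u+rh_v}{(1-r)f_u+rf_v}\,dr.$$
Exchanging the roles of $f$ and $h$ gives $\partial_s\beta=\sum_ew_eY_e$, where
$$Y_e:=(h_u-h_v)^2\int_0^1\frac{(1-r)f_u+rf_v}{(1-r)h_u+rh_v}\,dr.$$

The two integrands are reciprocal, so the product of the two integrals is at least $1$. Hence $|f_u-f_v|\,|h_u-h_v|\le\sqrt{X_eY_e}$. The Cauchy–Schwarz inequality now yields
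$$\int_0^t\sum_{e=\{u,v\}}w_e\,|f_u-f_v|\,|h_u-h_v|\,ds\le\sqrt{D(q,h_t)\,C(q,h_t)}.\tag{6}$$

**Interpolation of the weights.** Let $\sigma_e=\log(w'_e/w_e)$, so that $|\sigma_e|\le\log\kappa$. For $\theta\in[0,1]$, consider the weights $w_e^\theta=w_e\exp(\theta\sigma_e)$. All the objects above now depend on $\theta$, except $q$. Duhamel's formula reads
$$\partial_\theta H_t=-\int_0^tH_{t-s}(\partial_\theta L)H_s\,ds.$$
Therefore
$$\partial_\theta D=\partial_\theta C=-\langle q/h_t,\partial_\theta h_t\rangle=\int_0^t\sum_{e=\{u,v\}}\sigma_ew^\theta_e(f_u-f_v)(h_u-h_v)\,ds.$$
By (6), $|\partial_\theta D|\le\sqrt{DC}\,\log\kappa$. For any $\eta>0$, it follows that
$$\Big|\partial_\theta\log\big(\sqrt{D+\eta}+\sqrt{C+\eta}\big)\Big|=\frac{|\partial_\theta D|}{2\sqrt{(D+\eta)(C+\eta)}}\le\frac{\log\kappa}2.$$
We integrate over $\theta$ and let $\eta\to0$. ∎

*Proof of Corollary 2.2.* Write $h=H_t\delta_i$ and $h'=H'_t\delta_i$. Since $\Psi(\delta_j,h)^2=4\log(1/h_j)$, the choice $q=\delta_j$ gives (i).

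For general $q$, write $S=S(q)$. We have $\Psi>0$, $\Psi^2\ge S$ and $\sqrt C-\sqrt D=S/\Psi$. Hence $4D=\Psi^2+S^2/\Psi^2-2S$, which is nondecreasing in $\Psi^2$ on this range. With $Z=\Psi(q,h')^2$, Theorem 2.1 gives
$$4D(q,h')=Z+\frac{S^2}Z-2S,\qquad4D(q,h)\le\kappa Z+\frac{S^2}{\kappa Z}-2S.\tag{7}$$
For $q=h'$ we have $Z=S$, which proves (ii).

For (iii), assume $F\ne0$ and take $q=Fh'/\langle F,h'\rangle$. Summing over the support of $q$, we have
$$\log\langle F,h'\rangle=\langle q,\log F\rangle-D(q,h'),\qquad\log\langle F^a,h\rangle\ge a\langle q,\log F\rangle-D(q,h),$$
where the second relation is Jensen's inequality. It thus suffices to prove that $D(q,h)-aD(q,h')\le b(a,\kappa)\log n$. By (7) and the inequality of arithmetic and geometric means,
$$4\big(D(q,h)-aD(q,h')\big)\le2(a-1)S-(a-\kappa)Z-\Big(a-\frac1\kappa\Big)\frac{S^2}Z\le4\,b(a,\kappa)\,S.$$
Finally, $S\le\log n$. ∎

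*Proof of Proposition 2.3.* Fix $\beta>0$. Take layers $V_0=\{i\},V_1,\dots,V_N$ with $|V_r|=\lceil e^{\beta r}\rceil$. Join all pairs in $V_r\times V_{r+1}$ by edges of equal weight, with total weight $e^{\beta r}$. Then $(\log n)/N\to\beta$. Let $\mathcal G'$ have all weights multiplied by $\kappa$, so that $H'_t=H_{\kappa t}$.

Let $F$ be the indicator of $V_N$, and let $T$ be the time at which the walk on $\mathcal G$ first reaches $V_N$. By symmetry, a walk started in $V_N$ is in $V_N$ at time $s$ with probability
$$F^\top H_sF/|V_N|\ge|V_N|/n\ge1/(N+1).$$
Hence $\mathbb P(T\le t)/(N+1)\le(H_tF)_i\le\mathbb P(T\le t)$.

The layer index is a birth and death chain, with upward rates $u_r\to1$ and downward rates $d_r\to e^{-\beta}$, where $d_0=0$. The time $T$ is the sum of the independent passage times from $r$ to $r+1$. For $z>0$, their Laplace transforms satisfy
$$\psi_r=\frac{u_r}{u_r+z+d_r(1-\psi_{r-1})}.$$
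The limiting recursion is a contraction of $[0,1]$. So $\psi_r\to e^{-\theta}$, where $\theta>0$ solves
$$z=z(\theta):=e^\theta-1+e^{-\beta}(e^{-\theta}-1).$$

Thus $N^{-1}\log\mathbb Ee^{-zT}\to-\theta(z)$. The function $\theta(z)$ is smooth and strictly concave, and its derivative takes every value in $(0,1/\beta)$. For $t=cN/\beta$ with $0<c<1$, the Chernoff bound and exponential tilting (the Gärtner–Ellis argument) give
$$\frac{\log(H_tF)_i}{\log n}\longrightarrow-\sup_{v>0}\Big(v-c\,\frac{z(\beta v)}{\beta^2}\Big)\qquad(N\to\infty).$$
As $\beta\to0$, we have $z(\beta v)/\beta^2\to v^2+v$. By concavity, the supremum tends to $I(c)=(1-c)^2/(4c)$.

Any exponent for which (1) holds on all large graphs is therefore at least $I(c)-aI(\kappa c)$, whenever $\kappa c<1$. The choice $c^2=(a/\kappa-1)/(a\kappa-1)$ satisfies this constraint and gives $b(a,\kappa)$. ∎

## Appendix B - Proof of the results in Section 3

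We use the following form of the matrix Chernoff bound.

**Lemma B.1** ([22, Theorem 1.1]). *Let $X_l$ be independent positive semi-definite $n\times n$ matrices with $\|X_l\|_2\le r$ and $\sum_l\mathbb EX_l=I$. For $\eta\in[0,1]$, each of the events $\lambda_{\max}(\sum_lX_l)\ge1+\eta$ and $\lambda_{\min}(\sum_lX_l)\le1-\eta$ has probability at most $n\exp(-\eta^2/(3r))$.*

*Proof of Theorem 3.3.* Put $\eta=\delta/10$ and $\mu=\eta^2n^{-\gamma}$. Let $W=A^\top A$, which is diagonal with mean $I$. Write
$$Q_i=Q\delta_i,\qquad V_i=\operatorname{diag}(Q_i)-Q_iQ_i^\top.$$
The matrices $Q_iQ_i^\top$ and $V_i$ are positive semi-definite, with norm at most $\max_jQ_{ij}\le\nu^2p_i$. Their sums over $i$ are $Q^2$ and $I-Q^2$ respectively.

**Two events that do not involve $\mathcal G'$.** Let $B=I-Q^2+\mu I$. We apply Lemma B.1 to the two families
$$\frac1m\Big(\frac{Q_{\omega_l}Q_{\omega_l}^\top}{p_{\omega_l}}+I-Q^2\Big)\qquad\text{and}\qquad\frac1mB^{-1/2}\Big(\frac{V_{\omega_l}}{p_{\omega_l}}+\mu I\Big)B^{-1/2},$$
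with deviations $\eta$ and $1$ respectively. The norms are at most $2\nu^2/m$ and $2\nu^2/(\mu m)$. Outside an event of probability at most $3n\exp(-\mu m/(6\nu^2))\le\xi$, we obtain
$$\|QWQ-Q^2\|_2\le\eta,\qquad\sum_iW_{ii}V_i\preceq2(I-Q^2+\mu I).\tag{8}$$
The rest of the proof is deterministic.

**Transfer to $\mathcal G'$.** Let $Q'=\mathbb Ee^{-TL'}$. On $\operatorname{span}(U'_k)$, its eigenvalues lie in $[1-t\lambda'_k,1]$, and $t\lambda'_k\le2t\lambda_k\le\mu$. Any nonzero $x$ in this space can thus be written $x=Q'g$, with $g$ in the same space. We scale $x$ so that $\|g\|_2=1$. Since $I-Q^2\preceq2tL\preceq4tL'$, we have
$$\|x-g\|_2\le\eta^2,\qquad\|x\|_2\le1,\qquad g^\top(I-Q^2)g\le4\mu.\tag{9}$$

By Jensen's inequality and (1), $(Q'F)^2\le n^\gamma Q(F^2)$ for all $F\ge0$. We apply this at node $i$ to $F=|g-(Qg)_i\mathbf 1|$. As $Q'$ is stochastic, we get
$$(x-Qg)_i^2\le n^\gamma\,g^\top V_ig.$$
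Multiplying by $W_{ii}$, summing over $i$, and using (8) and (9) gives
$$\|A(x-Qg)\|_2^2\le2n^\gamma(4\mu+\mu)=10\eta^2.\tag{10}$$

The same two equations give $1-\eta-4\eta^2\le\|AQg\|_2^2\le1+\eta$. Since $\eta\le0.1$, the triangle inequality yields
$$1-4.6\eta\le\frac{\|Ax\|_2}{\|x\|_2}\le\frac{1+3.7\eta}{1-\eta^2}\le1+3.9\eta.$$
Squaring proves (3). ∎

*Proof of Corollary 3.4.* We use an Auerbach basis, as is customary in $\ell_1$ sampling [23]. Let $\Pi$ be the spectral projector of $L$ on $[0,(\log n)/t]$. By Auerbach's lemma, its range has a basis $v^1,\dots,v^K$ with $\|v^l\|_1=1$, in which every coordinate of a vector $f$ is at most $\|f\|_1$ in absolute value.

The vector $(I-\Pi)H_t\delta_j$ has Euclidean norm at most $1/n$, and hence $\ell_1$ norm at most $1$. So $\|\Pi H_t\delta_j\|_1\le2$, and
$$(H_t)_{ij}\le2\sum_l|v^l_i|+\frac1n.$$
It follows that $\nu^2=\sum_i\max_j(H_t)_{ij}\le2K+1\le3K$. ∎

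*Proof of Theorem 3.5.* We glue two copies of a graph along a small set of gates. We then perturb the weights so that a walk leaving $\Omega$ is pushed towards the gates. Accumulating a small bias along a walk is also the mechanism behind the examples in [13].

**Parameters.** Choose an integer $B$ with $B^{\zeta/2}\ge32$, and $\eta_0\in(0,1/2]$ with $(2B)^{2\eta_0^2}\le2$. Set
$$\eta=\eta_0(\kappa-1),\qquad t=\log B,\qquad\theta=\frac{\eta\zeta N}{8(2+t)},\qquad n_0=(2B)^N.$$
The constants below depend only on $\zeta$.

**The graph.** Let $\mathcal X=\{1,\dots,B\}^N$ and $\mathcal Y=\{\pm1\}^N$. Let $P_{\mathcal X}$ and $P_{\mathcal Y}$ be the stochastic matrices that pick a uniform coordinate and resample it uniformly. The base graph $\mathcal B$ has node set $\mathcal X\times\mathcal Y$ and Laplacian $N(I-P_{\mathcal X}\otimes P_{\mathcal Y})$. Its eigenvalues are
$$N\big(1-(1-j/N)(1-l/N)\big),\qquad0\le j,l\le N,$$
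so its spectral gap is $1$.

For a node $(u,v)$, put $\sigma=\frac12\sum_lv_l$. The set of gates is $\Gamma=\{|\sigma|\ge\theta\}$, which is nonempty. The graph $\mathcal G$ consists of two copies of $\mathcal B$ identified along $\Gamma$, with the weights of parallel edges added. Thus $n_0\le n\le2n_0$.

**The spectrum.** Exchanging the two copies commutes with $L$. Odd signals correspond to signals on $\mathcal B$ that vanish on $\Gamma$, and have the same Rayleigh quotient. Even signals have a Rayleigh quotient at least that of their restriction to $\mathcal B$. In each class, the quotient is at least $1$ for signals with zero sum on $\mathcal B$. Hence $\lambda_3\ge1$.

By Hoeffding's inequality,
$$|\Gamma|/n_0\le2e^{-2\theta^2/N}=2e^{-c_1(\kappa-1)^2N}.$$
We test the Rayleigh quotient on the odd extension of the indicator of the complement of $\Gamma$. For $C_0$ large, this gives
$$\lambda_2\le\frac{N|\Gamma|}{n_0-|\Gamma|}\le\frac{e^{-c_1(\kappa-1)^2N/2}}{8\log n_0},\tag{11}$$
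which proves (i).

**The perturbation.** We may assume that $\Omega$ is nonempty. Let $d(u)$ be the Hamming distance from $u$ to the projection of $\Omega$ on $\mathcal X$. Along any edge, the increments $\Delta d$ and $\Delta\sigma$ lie in $\{-1,0,1\}$. In both copies, we multiply the weight of the edge by
$$1+\eta\,\Delta d\,\Delta\sigma.$$
This factor does not depend on the orientation of the edge. It defines a $\kappa_0$-perturbation with $\kappa_0=1/(1-\eta)\le\kappa$.

Consider the perturbed walk on $\mathcal B$, started at a node outside $\Gamma$ where $d=0$. Let $T$ be the time at which it reaches $\Gamma$. We bound $\mathbb P(T>t)$ in two steps.

**The walk moves away from $\Omega$.** Let $E=\{d<\zeta N/2\}$. In the unperturbed walk, the coordinates of $u$ are resampled independently at rate $1$. Each value of $u$ thus has probability at most $(2/B)^N$ at time $t$.

A Hamming ball of radius $\zeta N/2$ has at most $2^NB^{\zeta N/2}$ points, and $|\Omega|\le2\cdot2^NB^{(1-\zeta)N}$. So the unperturbed walk is in $E$ at time $t$ with probability at most $2\cdot8^NB^{-\zeta N/2}\le2\cdot4^{-N}$.

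We apply (1) on $\mathcal B$, with $a=2$, to the indicator of $E$. By (2), $b(2,\kappa_0)\le2\eta^2$, so $n_0^{b(2,\kappa_0)}\le2^N$. The perturbed walk is therefore in $E$ at time $t$ with probability at most $2^{(1-N)/2}$.

**Moving away leads to the gates.** Let $Z=\sigma-\eta d/2$, and let $\mathcal A$ be the generator of the perturbed walk. In one step of $P_{\mathcal X}\otimes P_{\mathcal Y}$, the increments $\Delta d$ and $\Delta\sigma$ are independent, with $\mathbb E\Delta\sigma=-\sigma/N$ and $\mathbb E(\Delta\sigma)^2=1/2$. Hence
$$\mathcal AZ=N\,\mathbb E\big[(1+\eta\Delta d\Delta\sigma)(\Delta\sigma-\tfrac\eta2\Delta d)\big]=-\sigma\Big(1-\tfrac{\eta^2}2\mathbb E(\Delta d)^2\Big).$$
In particular, $|\mathcal AZ|\le\theta$ outside $\Gamma$.

Let $r=\eta\zeta/(48t)$. We have $|\Delta Z|\le5/4$, and $e^{-s}\le1-s+s^2$ for $|s|\le1$. Outside $\Gamma$, this gives $\mathcal Ae^{-rZ}\le(r\theta+3r^2N)e^{-rZ}$. Consequently,
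$$\mathbb E\big[e^{-r(Z_t-Z_0)};\,T>t\big]\le e^{t(r\theta+3r^2N)}.$$

If $T>t$ and the walk is outside $E$ at time $t$, then $Z_0-Z_t\ge\eta\zeta N/4-2\theta$. By Markov's inequality, this event has probability at most $\exp(-r\eta\zeta N/8+3tr^2N)$. Altogether,
$$\mathbb P(T>t)\le2^{(1-N)/2}+\exp\Big(-\frac{\eta^2\zeta^2N}{768\,t}\Big).\tag{12}$$

**The signal.** Among the signals on the perturbed base graph that vanish on $\Gamma$, let $\psi\ge0$ minimise the Rayleigh quotient, with $\|\psi\|_2^2=n_0$. Its odd extension $x$ is an eigenvector of $L'$. By the test signal used in (11), its eigenvalue is at most $1/(4\log n_0)<1/2\le\lambda'_3$. This eigenvalue is therefore $\lambda'_2$.

Let $(X_s)$ be the perturbed walk on $\mathcal B$. For every node $i$ and every $s\ge0$,
$$\psi_i=e^{\lambda'_2s}\,\mathbb E_i[\psi(X_s);\,T>s].$$
First take $s=\log n_0$. The mean of $\psi$ is at most $1$, and the perturbed base graph has spectral gap at least $1/2$. Thus
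$$\psi_i\le e^{1/4}\big(1+e^{-s/2}\sqrt{n_0}\big)\le3.$$
Now take $s=t\le\log n_0$, which gives $\psi_i\le4\,\mathbb P_i(T>t)$.

Every node of $\Omega$ either lies in $\Gamma$, where $x$ vanishes, or satisfies (12). Since $\|x\|_2^2=2n_0\ge n$, this proves (ii) for $c_0$ small and $C_0$ large. ∎

## Appendix C - Proof of the theorem in Section 4

We work on the event (8) and write $\bar z=m^{-1/2}P_\Omega^{-1/2}z$. The vector $A(x^\star-x)$ is an orthogonal projection of $\bar z$, so (3) gives the first bound.

For the second, write $x=Q'g$ as in Appendix B. Then
$$\tilde x-x=(QWQ-Q^2)g+(Q^2-I)g+(g-x)+QA^\top A(x-Qg)+QA^\top\bar z.$$
By (8), $\|QA^\top\|_2\le\sqrt{1+\eta}$. We also have $\|(I-Q^2)g\|_2^2\le g^\top(I-Q^2)g$. By (8), (9) and (10), the norms of the first four terms sum to at most
$$\big(\eta+2\eta+\eta^2+\eta\sqrt{10(1+\eta)}\big)\|g\|_2\le7\eta\|g\|_2\le\delta\|x\|_2.$$
The last term has norm at most $2\|\bar z\|_2$. ∎

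## Appendix D - Proof of the results in Section 5

*Proof of Lemma 5.1.* Let $q$ be a probability vector, let $v=Rq$, and put $s=(\log n)/\Lambda$. Then $v$ is a positive probability vector and $sLv=q-v$. Applying $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ on each edge gives
$$4s\,\langle\sqrt v,L\sqrt v\rangle\le\langle q-v,\log v\rangle\le S(v)\le\log n.$$
Hence $r=(I-\Pi)\sqrt v$ satisfies $\|r\|_2^2\le1/4$.

By the Cauchy–Schwarz inequality, $(\Pi\sqrt v)^2\le\rho$. Therefore
$$Rq\le2\rho+2r^2\le2\tilde\rho+\tfrac12q^{(1)}$$
for some probability vector $q^{(1)}$. As $R$ has nonnegative entries, we can iterate this bound and obtain
$$R^Jq\le2\sum_{l=0}^{J-1}2^{-l}R^{J-1-l}\tilde\rho+2^{-J}q^{(J)}\le\tau.$$
The first claim is the case $q=\delta_j$. The second holds because $R$ preserves sums. ∎

*Proof of Theorem 5.2.* The filter $\phi$ is twice a binomial tail, so $0\le\phi\le2$. We have $u\ge1/2$ on $[0,\Lambda]$ and $u\le1/3$ on $[2\Lambda,\infty)$. Since $e^{-d/72}\le1/n$, Hoeffding's inequality gives $\phi\ge1$ on the first interval and $\phi\le2/n$ on the second. Hence
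$$\|\phi(L)\delta_i\|_2^2\ge\rho_i,\qquad\sum_i\|\phi(L)\delta_i\|_2^2\le4K(2\Lambda)+4/n\le6K(2\Lambda).$$

The ratio $\tilde\rho_i/\|\phi(L)\delta_i\|_2^2$ has the law of $2\chi^2_\ell/\ell$. It lies outside $[1,3]$ with probability at most $2e^{-\ell/32}\le\xi/n$. By a union bound, $\tilde\rho\ge\rho$ and $\|\tilde\rho\|_1\le18K(2\Lambda)$ with probability at least $1-\xi$.

Lemma 5.1 then gives $\nu^2\le\|\tau\|_1\le73K(2\Lambda)$. The last claim follows because $R^J$ has duration $J(\log n)/\Lambda$. ∎
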